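# An additive law for the storage capacity of cooperating layers in hetero-associative neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layers of a Three-directional Associative Memory (TAM) retrieve or fail together, even when they are trained on datasets of different quality. We ask how many archetypes this cooperation can sustain, compared with three separate Hopfield networks, and which inter-layer couplings sustain the most. We answer both questions for supervised Hebbian learning in the limit of large dataset entropies $\rho_k$, with no replica-symmetric assumption. The critical load is obtained in closed form for arbitrary layer sizes and non-negative couplings, at every temperature of the ordered phase, zero included. To leading order, the TAM stores at most
$$c_*\sum_k \frac{N_k}{(1+\rho_k)^4}\quad\text{triplets},\qquad c_*=\frac4{243}\max_{0<p\le1}\frac{p^3}{\arcsin p}\approx0.01134 .$$
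This is exactly the sum of the capacities of the three separate networks. The bound is attained if and only if the numbers $N_k/(1+\rho_k)^2$ satisfy the triangle inequalities, and the optimal couplings are explicit. The constant contains an 8% correction due to full replica symmetry breaking.

## 1 Introduction

A Hopfield network stores patterns as attractors and loses them when the load exceeds a critical value [3, 4]. Hetero-associative networks distribute each memory over several layers: two in Kosko's model [5], three in the TAM [6]. When the patterns, or archetypes, have to be learned from noisy examples, the critical load also depends on the entropy of the dataset [7].

Alessandrelli, Barra, Ladiana, Lepre and Ricci-Tersenghi [1, 2] studied TAMs whose layers receive datasets of different entropies. Solving replica-symmetric (RS) equations numerically, they found that all layers share one retrieval region, which lies between those of the corresponding homogeneous networks. They called this *cooperativeness*. RS theory and simulations have since been extended to dreaming networks [8].

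This leaves a design question. The three datasets could have been given to three separate Hopfield networks, with capacities $K_1,K_2,K_3$. Is the best capacity of a TAM an average of these numbers, their maximum, or something larger? We show that at high entropy it can reach their sum and cannot exceed it, and we determine when the sum is reached.

Such a comparison needs exact constants, which the classical rigorous bounds on energy barriers [10, 11] do not give. For a single layer, the relevant pattern law was studied at the RS level in [9]. A Parisi formula for the free energy of the Hopfield model is now available [12] (see also [13]). The critical load has been extracted from it numerically, with a formal zero-temperature limit [14]. We know of no earlier closed formula, with proof, for the critical load of these networks in a regime where replica symmetry is broken.

Our method starts from the rotation invariance of a network with Gaussian patterns. At small load such a network has a sphere of nearly degenerate states, among which the disorder selects, as shown for two patterns in [15]. Weakly informative data add a quartic potential on this sphere. Related landscapes occur in independent component analysis and projection pursuit [16, 17], and spherical spin glasses with a planted direction are studied latitude by latitude in [18]. We reduce the TAM to such a spin glass and solve it with the ground-state formula of Chen and Sen [19]. A separate argument, based on the balance of torques between the layers, excludes arbitrarily shallow extensive traps above the threshold.

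Section 2 defines the model. Section 3 gives the free-energy profile and the critical load, and Section 4 optimizes the couplings. The proofs are in the appendices.

## 2 Supervised Hebbian Learning with Three Layers

Layer $k\in\{1,2,3\}$ has $N_k=\nu_kN$ neurons $\sigma^k_i=\pm1$, where $\nu_k>0$ and $\sum_k\nu_k=1$. There are $K=\lfloor\gamma N\rfloor$ triplets of archetypes, with independent Rademacher entries $\xi^k_{i\mu}$. The load $\gamma>0$ is thus measured against the total number of neurons.

Layer $k$ sees $M_k$ examples of each archetype. Every entry of every example is flipped independently with probability $(1-r_k)/2$. Set
$$\rho_k=\frac{1-r_k^2}{M_kr_k^2},\qquad a_k=\frac1{1+\rho_k},\qquad a=\max_ka_k .$$
We allow uninformative datasets ($r_k=a_k=0$), provided that $a>0$.

Let $X^k_{i\mu}$ be the sum of the $M_k$ noisy copies of $\xi^k_{i\mu}$, normalized to unit variance. Write $X^k_i\in\mathbb R^K$ for the rows of $X^k$. The overlaps with the class means and with the first archetype are
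$$n_k=\frac1{N_k}\sum_iX^k_i\sigma^k_i\in\mathbb R^K,\qquad m_k=\frac1{N_k}\sum_i\xi^k_{i1}\sigma^k_i .$$
The supervised Hamiltonian of [1] is
$$\mathcal H=-NQ(n),\qquad Q(n)=\frac12\sum_{k,l}G_{kl}\,n_k\cdot n_l,\qquad G_{kl}=g_{kl}\sqrt{\nu_k\nu_l}. \tag{2.1}$$

The matrix $g$ is symmetric, with zero diagonal and non-negative entries. At least two of the three couplings are positive. We fix an inverse temperature $\beta\in(1/\lambda_{\max}(g),\infty]$, which is the ordered range at zero load.

Put $f(y)=\beta^{-1}\log2\cosh\beta y$. At $\beta=\infty$, read $f(y)=|y|$ and $\tanh\beta y=\operatorname{sign}y$. The letter $Z$ denotes a standard Gaussian.

As in [1], we work with *large datasets*: each $M_k$ exceeds a threshold that depends only on the entropies. "With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed.

## 3 Theoretical Findings

### 3.1 Order parameter and retrieval

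Let $\mathfrak m(t)=\mathbb E[Z\tanh(\beta tZ)]$, and let $(\bar n_k,h_k)$ be the positive solution of
$$\bar n_k=\mathfrak m(h_k),\qquad \nu_kh_k=\sum_lG_{kl}\bar n_l . \tag{3.1}$$
For finite $\beta$ it exists and is unique, because $\mathfrak m$ is bounded, increasing and strictly concave on $\mathbb R_+$, with $\mathfrak m'(0)\lambda_{\max}(g)>1$. At $\beta=\infty$ we have $\bar n_k=\sqrt{2/\pi}$.

Define
$$w(\sigma)=\frac{\sum_k\nu_kh_kn_k}{\sum_k\nu_kh_k\bar n_k}\in\mathbb R^K,\qquad x(\sigma)=w_1(\sigma).$$
Thus $x$ is a weighted average of the normalized overlaps of the layers with the first class.

For a set $U$ of configurations, put
$$F(U)=\frac1{\beta N}\log\sum_{\sigma\in U}e^{-\beta\mathcal H(\sigma)} .$$
At $\beta=\infty$ this means $\max_U(-\mathcal H/N)$, and $F(\emptyset)=-\infty$. Fix any $x_0\in(0,3/4]$; the limiting results do not depend on it.

**Definition.** The network *retrieves* at load $\gamma$ if there are $x_0\le x'<x''$ and $\Delta>0$, independent of $N$, such that w.h.p.
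$$F(x'\le x<x'')<F(x\ge x'')-\Delta. \tag{3.2}$$
We then call $\{x\ge x''\}$ a *trap*. The critical load $\gamma_c$ is the infimum of the loads at which the network does not retrieve.

This is the usual spinodal notion of capacity. The retrieval state may be metastable, but it must be protected by an extensive barrier.

### 3.2 Free-energy profile

Let $Z_p$ be a standard Gaussian having correlation $p$ with $Z$. The signal and the noise are described by
$$A=\frac1{12}\sum_k\nu_kh_kB_ka_k^2,\qquad B_k=\mathbb E[(3Z-Z^3)\tanh(\beta h_kZ)],$$
$$D(p)=\sum_k\nu_kh_k^2\,\mathbb E[\tanh(\beta h_kZ)\tanh(\beta h_kZ_p)].$$
Set
$$\kappa(s)=\inf_{s<p\le1}\frac{D(p)}{p-s},\qquad \mathcal E(s)=\frac12\int_s^1\sqrt{\kappa},\qquad \psi(s)=As^2+\sqrt\gamma\,\mathcal E(s),$$
$$\Psi(y)=\max_{y^2\le s\le1}\big[\psi(s)-2Ay^2(s-y^2)\big],\qquad F_0=\sum_k\nu_k\mathbb Ef(h_kZ)-Q(\bar n).$$
The function $\Psi$ is of order
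$$\varepsilon=a^2+\sqrt\gamma .$$

**Theorem 1.** There are $C,\varepsilon_0>0$, depending only on $(\nu,g,\beta)$, with the following property. If $\varepsilon\le\varepsilon_0$ and the datasets are large, then w.h.p., for all $y\in[0,1]$,
$$\big|F(|x-y|\le\varepsilon^{1/3})-F_0-\Psi(y)\big|\le C\varepsilon^{10/9}.$$

The term $As^2$ rewards alignment with one class. The term $\sqrt\gamma\,\mathcal E(s)$ is the gain from spreading the remaining weight over all the other classes. The maximum in $\Psi$ allows a second class to condense.

### 3.3 Critical load and threshold for learning

We have $\psi'(s)>0$ exactly when $\gamma<16A^2s^2/\kappa(s)$. Since $s^2(p-s)$ is maximal at $s=2p/3$, the largest of these thresholds is
$$\boxed{\ \gamma_*=\frac4{243}\Big(\sum_k\frac{\nu_kh_kB_k}{(1+\rho_k)^2}\Big)^2\max_{0<p\le1}\frac{p^3}{D(p)}\ } \tag{3.3}$$

**Theorem 2.** For each $\delta\in(0,1)$ there are $a_0,\gamma_0>0$, depending only on $(\nu,g,\beta,x_0,\delta)$, such that the following hold for $0<a\le a_0$ and large datasets.

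1. The network retrieves whenever $0<\gamma\le(1-\delta)\gamma_*$. The trap can be chosen so that a configuration drawn from the Gibbs measure restricted to it satisfies, w.h.p. and in every layer,
$$m_k=\sqrt{a_k}\,\big(\bar n_kx+O(\sqrt\varepsilon)\big)+o_N(1).$$
2. The network does not retrieve when $(1+\delta)\gamma_*\le\gamma\le\gamma_0$.

In particular $\gamma_c/\gamma_*\to1$ as $\min_k\rho_k\to\infty$, uniformly in the ratios of the three entropies.

At zero temperature, put $d_k=\sum_lG_{kl}$. Then (3.3) becomes
$$\gamma_*=c_*\frac{\big(\sum_kd_ka_k^2\big)^2}{\sum_kd_k^2/\nu_k},\qquad c_*=\frac4{243}\,\frac{\sin^3\vartheta}{\vartheta}\approx0.01134, \tag{3.4}$$
where $\vartheta\approx1.3242$ solves $\tan\vartheta=3\vartheta$.

For a fully symmetric network at small load, retrieval therefore begins at $M\simeq(\gamma/c_*)^{1/4}r^{-2}$ examples. The larger threshold $M\simeq r^{-2}$ of [1] asks for more, namely a one-step magnetization above a fixed level.

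**Remark 1.** Let $p_*$ be the maximizer in (3.3). The RS ansatz for the spherical model replaces $\mathcal E(s)$ by $\sqrt{(1-s)D(1)}$, which amounts to imposing $p_*=1$. Since $D(p)/p^3$ is convex, this gives the correct capacity exactly when $D'(1)\le3D(1)$.

At zero temperature $p_*\approx0.9697$, and the true capacity is about $1.082$ times the RS value. The corresponding correction for the noiseless Hopfield model is numerically about 0.2% [14].

**Remark 2.** The proofs apply unchanged to two layers. At $\beta=\infty$ they also cover a single Hopfield layer, with $G=(1)$; see the end of Appendix C.2. A separate Hopfield network of $N_k$ neurons trained on dataset $k$ therefore has asymptotic zero-temperature capacity
$$K_k=\frac{c_*N_k}{(1+\rho_k)^4}.$$

## 4 Applications

### 4.1 Optimal couplings

Write $K_*=\gamma_*N$ for the asymptotic capacity of the TAM, and set $b_k=\nu_ka_k^2$.

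**Theorem 3.**

1. For all admissible $g$ and $\beta$,
$$K_*\le K_1+K_2+K_3 .$$
2. Suppose all $b_k>0$. Equality can be achieved if and only if each $b_k$ is at most the sum of the other two. It then holds precisely for
$$\beta=\infty,\qquad g_{kl}\propto\frac{b_k+b_l-b_j}{\sqrt{\nu_k\nu_l}},\qquad\{j,k,l\}=\{1,2,3\}.$$
3. Suppose $b=b_1-b_2-b_3>0$. The largest zero-temperature capacity is $K_1+K_2+K_3-c_*Nb^2$. It is attained by
$$g_{23}=0,\qquad g_{1l}\propto\frac{b_l+\nu_lb}{\sqrt{\nu_1\nu_l}}\quad(l=2,3).$$

Under the triangle condition, every layer retrieves at a load higher than the best layer could sustain alone. When one dataset dominates, the best zero-temperature network has no synapses between the two weaker layers.

### 4.2 Cooperative behaviour at uniform couplings

The cooperative phase diagrams of [1, 2] use equal layer sizes and $g_{kl}=1$. In that case (3.4) gives
$$K_*=\tfrac13\big(\sqrt{K_1}+\sqrt{K_2}+\sqrt{K_3}\big)^2 .$$
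The square root of the capacity is the arithmetic mean of its values for the three homogeneous TAMs. This is a quantitative form, at high entropy, of the balancing observed there.

As an extreme case, take layers of equal size of which only the first has informative data.

| Architecture | Zero-temperature capacity |
|---|---|
| Layer 1 as a Hopfield network | $K_1$ |
| Layers 1 and 2 only | $K_1/2$ |
| Three layers, uniform couplings | $K_1/3$ |
| Three layers, $g_{12}=g_{13}$ and $g_{23}=0$ | $2K_1/3$ |

An uninformed third layer can thus lower or raise the capacity of a bidirectional memory, depending on how it is connected.

## 5 Conclusions and Outlooks

At high dataset entropy, the signals of the layers add linearly and their noises add in quadrature. The best weighting makes the capacities add. A network without intra-layer synapses can realize that weighting exactly under a triangle condition.

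These statements are asymptotic in the entropies. Formula (3.4) is not an approximation near $\rho=0$, where it would give $0.011$ in place of $0.138$ for one layer. Theorem 2 also leaves out loads above the constant $\gamma_0$, far beyond the point where retrieval is first lost.

It remains open whether $K_1+K_2+K_3$, defined with the true single-layer capacities, is an upper bound at all entropies. The unsupervised protocol, whose noise depends on pairs of datasets, is also open.

## References

1. A. Alessandrelli, A. Barra, A. Ladiana, A. Lepre, F. Ricci-Tersenghi, *Supervised and unsupervised protocols for hetero-associative neural networks*, arXiv:2505.18796.
2. A. Alessandrelli, A. Barra, A. Ladiana, A. Lepre, F. Ricci-Tersenghi, *Beyond disorder: unveiling cooperativeness in multidirectional associative memories*, arXiv:2503.04454.
3. J. J. Hopfield, Proc. Natl. Acad. Sci. USA 79 (1982) 2554.
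4. D. J. Amit, H. Gutfreund, H. Sompolinsky, Phys. Rev. Lett. 55 (1985) 1530.
5. B. Kosko, *Bidirectional associative memories*, IEEE Trans. Syst. Man Cybern. 18 (1988) 49.
6. E. Agliari et al., *Generalized hetero-associative neural networks*, J. Stat. Mech. (2025) 013302.
7. F. Alemanno et al., *Supervised Hebbian learning*, Europhys. Lett. 141 (2023) 11001.
8. A. Barra, F. Durante, A. Ladiana, M. Marra Solazzo, *Do Hopfield networks dream of stored patterns?*, arXiv:2605.13721.
9. A. Barra, G. Genovese, P. Sollich, D. Tantari, *Phase diagram of restricted Boltzmann machines and generalised Hopfield networks with arbitrary priors*, arXiv:1702.05882.
10. C. M. Newman, *Memory capacity in neural network models: rigorous lower bounds*, Neural Networks 1 (1988) 223.
11. A. Bovier, V. Gayrard, *Hopfield models as generalized random mean field models*, in Mathematical Aspects of Spin Glasses and Neural Networks, Birkhäuser, 1998.
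12. A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.
13. F. Camilli, P. Contucci, E. Mingione, *The solution of the Hopfield model with Gaussian patterns*, arXiv:2610.32618.
14. A. Alessandrelli, A. Fachechi, *Towards equilibrium physics of the Hopfield model*, arXiv:2612.23419.
15. A. Bovier, A. van Enter, B. Niederhauser, *Stochastic symmetry-breaking in a Gaussian Hopfield model*, J. Stat. Phys. 95 (1999) 181.
16. R. Urbanczik, *Statistical physics of independent component analysis*, arXiv:cond-mat/0309484.
17. A. Montanari, K. Zhou, *Overparametrized linear dimensionality reductions*, arXiv:2206.06526.
18. V. Ros, G. Ben Arous, G. Biroli, C. Cammarota, Phys. Rev. X 9 (2019) 011003.
19. W.-K. Chen, A. Sen, *Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models*, Commun. Math. Phys. 350 (2017) 129.
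20. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
21. Y. Q. Yin, Z. D. Bai, P. R. Krishnaiah, Probab. Theory Relat. Fields 78 (1988) 509.
22. D. F. Andrews, C. L. Mallows, *Scale mixtures of normal distributions*, J. R. Stat. Soc. B 36 (1974) 99.
23. S. Chatterjee, *A generalization of the Lindeberg principle*, Ann. Probab. 34 (2006) 2061.

## Appendix A. Reduction to a Spherical Spin Glass

Throughout, $\varepsilon$ is small, $\ell=\log(1/\varepsilon)$, and $N$ is large given all other parameters. Constants $C,c>0$ depend only on $(\nu,g,\beta)$, and in Appendix C also on $(x_0,\delta)$. The standard concentration and Gaussian inequalities we use can be found in [20].

### A.1 Large dataset limit

Define
$$\Lambda_k(z)=\frac1{N_k}\sum_if(X^k_i\cdot z),\qquad\Lambda^0(z)=\mathbb Ef(|z|Z),\qquad R_k=\Lambda_k-\Lambda^0,$$
$$\Phi(w)=\sum_k\nu_k\Lambda_k(h_kw)-\bar Q|w|^2,\qquad \bar Q=Q(\bar n).$$
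The functions $\Lambda_k$ are convex, and $\nabla\Lambda^0(z)=\mathfrak m(|z|)z/|z|$.

As $M_k\to\infty$ at fixed $\rho_k$, an entry of $X^k$ converges in law, with its second moment, to the *ideal entry* $\sqrt{a_k}\,\xi+\sqrt{1-a_k}\,Z$. For large datasets we can therefore couple true and ideal entries, independently, with $L^2$ error at most $a^8\le\varepsilon^4$.

An $N_k\times K$ matrix with $K\le N_k$ and i.i.d. centred entries of variance $v^2$ and finite fourth moment has norm at most $3v\sqrt{N_k}$ w.h.p. [21]. This has two consequences.

- We have $\|X^k\|\le3\sqrt{N_k}$. Hence $|n_k|\le3$, $\Lambda_k$ is $3$-Lipschitz, and all arguments of $\Lambda_k$ and $\Phi$ below lie in a ball $\mathbb B$ of radius $C$.
- Passing to ideal entries changes $\Lambda_k$ by at most $C\varepsilon^4$ on $\mathbb B$.

The latter error affects none of our estimates on values of $\Lambda_k$, or on difference quotients with step at least $\varepsilon^2$. We prove those estimates for ideal entries. Since $K\le\varepsilon^2N$, the ball $\mathbb B$ has an $\varepsilon^4$-net with at most $e^{CN\varepsilon^2\ell}$ points.

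The logistic law is a non-degenerate Gaussian scale mixture [22]. Hence $f(y)=\mathbb E|y+VZ|$ for a random $V\ge0$ independent of $Z$, with $V=0$ at $\beta=\infty$. Put $\lambda_k=h_k/\sqrt{h_k^2+V^2}$, and let $\lambda_k'$ be an independent copy. Gaussian integration gives
$$B_k=\sqrt{2/\pi}\;\mathbb E\lambda_k^3,\qquad D(p)=\frac2\pi\sum_k\nu_kh_k^2\,\mathbb E\arcsin(\lambda_k\lambda'_kp). \tag{A.1}$$

In particular $ca^2\le A\le Ca^2$, and $D$ is an odd power series with positive coefficients. Also $p_*\ge0.96$, because $\arcsin(y)/y^3$ decreases on $(0,0.96]$.

Finally, $(D')^{-1/2}$ is decreasing and concave on $[0,1)$. Indeed, $D'$ is a positive mixture of the functions $\chi_\theta^{-2}$, where $\chi_\theta(p)=(1-\theta^2p^2)^{1/4}$ is decreasing and concave. The power mean of exponent $-2$ is increasing and concave in its arguments.

### A.2 Signal and regularity

Write $R_k=S_k+W_k$, where $S_k=\mathbb ER_k$.

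**Lemma 1.** For $z\ne0$ we have $|\nabla S_k(z)|+|z|\,\|\nabla^2S_k(z)\|\le C\varepsilon$. For unit $u$,
$$\sum_k\nu_kS_k(h_ku)=A\sum_\mu u_\mu^4+O(\varepsilon^{3/2}).$$

*Proof.* Let $T(y)=\mathbb E\cos(\mathbf Z\cdot y)-\mathbb E\cos(\boldsymbol\xi\cdot y)$, where $\mathbf Z$ and $\boldsymbol\xi$ are Gaussian and Rademacher vectors in $\mathbb R^K$. Derivatives of $T$ of any fixed order along unit vectors are bounded independently of $K$. Taylor's formula gives
$$T(y)=\tfrac1{12}\sum_\mu y_\mu^4+O(|y|^6),\qquad\|\nabla^jT(y)\|\le C|y|^{4-j}\quad(j\le2).$$
From $|y|=\frac2\pi\int_0^\infty(1-\cos ty)\,t^{-2}dt$ we obtain
$$S_k(z)=\frac2\pi\,\mathbb E\int_0^\infty e^{-t^2(V^2+(1-a_k)|z|^2)/2}\;T(\sqrt{a_k}\,tz)\,\frac{dt}{t^2}.$$
Differentiating under the integral gives $\|\nabla^jS_k(z)\|\le Ca_k^2|z|^{1-j}$ for $j=1,2$. Inserting the expansion of $T$ gives
$$S_k(h_ku)=\tfrac1{12}\sqrt{2/\pi}\;h_ka_k^2\,\mathbb E\lambda_k^3\,\sum_\mu u_\mu^4+O(a_k^3).\qquad\square$$

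**Lemma 2.** Fix $t\in\{\varepsilon^{1/20},\varepsilon^{1/100}\}$. W.h.p. the following hold for all $z,z'\in\mathbb B$ and all subgradients $\zeta\in\partial\Lambda_k(z)$.

(a) $|R_k(z)-R_k(z')|\le C\varepsilon\ell|z-z'|+C\varepsilon^4$.

(b) If $|z|\ge h_k/2$ or $\beta<\infty$, then $|\zeta-\nabla\Lambda^0(z)|\le C\varepsilon\ell$.

(c) If $u,v$ are unit vectors and $|z-h_ku|\le t$, then
$$\Big|v\cdot(\zeta-\nabla\Lambda^0(z))-\frac{R_k(h_k(u+tv))-R_k(h_ku)}{h_kt}\Big|\le C\varepsilon\ell t^{1/8}.$$

*Proof.* (a) Lemma 1 handles $S_k$. The summands of $W_k(z)-W_k(z')$ have sub-Gaussian norm at most $C|z-z'|$. A deviation of size $\varepsilon\ell|z-z'|$ thus has probability at most $2e^{-cN\varepsilon^2\ell^2}$. Take a union bound over the net and extend by Lipschitz continuity.

(b) Convexity gives $v\cdot\zeta\le(\Lambda_k(z+\varepsilon v)-\Lambda_k(z))/\varepsilon$ for every unit $v$. Apply (a) and the boundedness of $\nabla^2\Lambda^0$ near $z$.

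(c) For $s=\pm\varepsilon^2$, compare $(R_k(z+sv)-R_k(z))/s$ with the quotient in the statement. By Lemma 1, their $S_k$ parts differ by at most $C\varepsilon t$. Their $W_k$ parts differ by a centred average of i.i.d. variables, each bounded before centring by
$$|X_i\cdot v|\int_0^1|f'(X_i\cdot y_\theta)-f'(X_i\cdot y'_\theta)|\,d\theta,$$
where $y_\theta,y'_\theta$ are within $Ct$ of $h_ku$.

For such $y,y'$, the variable $X_i\cdot y+VZ$ has a bounded density. Therefore
$$\mathbb E|f'(X_i\cdot y)-f'(X_i\cdot y')|\le2\mathbb P(|X_i\cdot y+VZ|\le\sqrt t)+2\mathbb P(|X_i\cdot(y-y')|\ge\sqrt t)\le C\sqrt t .$$
By Cauchy–Schwarz, the $j$-th absolute moment of a summand is at most $C^jj!\,t^{1/4}$. Bernstein's inequality bounds the probability of a deviation $\varepsilon\ell t^{1/8}$ by $2e^{-cN\varepsilon^2\ell^2}$.

A union bound over $\varepsilon^4$-nets for $(z,u,v)$ makes the estimate uniform, with additional error $C\varepsilon^2$. Finally, $v\cdot\zeta$ lies between the two quotients of $\Lambda_k$ with $s=\pm\varepsilon^2$, and those of $\Lambda^0$ equal $v\cdot\nabla\Lambda^0(z)+O(\varepsilon^2)$. $\square$

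### A.3 The spherical ground state

Let $Y$ be the centred Gaussian field on the unit sphere of $\mathbb R^K$ with covariance $\Gamma(u\cdot u')$, where $\Gamma(q)=\int_0^qD$. Its increments have variance at most $D(1)|u-u'|^2$. Dudley's bound gives, for small $\eta$,
$$\mathbb E\sup_{|u-u'|\le\eta}|Y(u)-Y(u')|\le C\eta\sqrt{K\log(1/\eta)}. \tag{A.2}$$

We use [19, Theorem 1] in the following form. Suppose a field on the sphere has covariance $\Xi(u\cdot u')$, where $\Xi$ is a polynomial with non-negative coefficients. Then its expected maximum, divided by $\sqrt K$, converges to
$$\inf_\varphi\frac12\Big[\Xi'(0)\varphi(0)+\int_0^1\Big(\Xi''\varphi+\frac1\varphi\Big)\Big]. \tag{A.3}$$
The infimum is over continuous, positive, non-increasing, concave $\varphi$ on $[0,1]$.

In the notation of [19], $\varphi(q)=L-\int_0^q\alpha$. The linear term of $\Xi$ is, by rotation and the law of large numbers, an external field with $h^2=\Xi'(0)$. The constant term does not affect the expectation.

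**Lemma 3.** Fix $j$ and $y\in\mathbb R^j$ with $|y|^2=s\le1$. Then
$$K^{-1/2}\,\mathbb E\max\{Y(u):(u_1,\dots,u_j)=y\}\longrightarrow\mathcal E(s).$$

*Proof.* By (A.2) we may assume $0<s<1$. Replace $D$ by its Taylor polynomial $D_d$. By Sudakov–Fernique, this changes the normalized expectation by at most $\sqrt{D(1)-D_d(1)}$, which vanishes as $d\to\infty$.

On the slice, $u\cdot u'=s+(1-s)q$, where $q$ is the overlap on a unit sphere of $\mathbb R^{K-j}$. After the substitution $p=s+(1-s)q$ and a rescaling of $\varphi$, formula (A.3) reads
$$\mathcal E_d=\inf_\varphi\frac12\Big[D_d(s)\varphi(s)+\int_s^1\Big(D_d'\varphi+\frac1\varphi\Big)dp\Big].$$
Let $p_s$ attain $\kappa=\kappa(s)$. Either $p_s<1$ and $D'(p_s)=\kappa$, or $p_s=1$ and $D'\le\kappa$. Set
$$I(s)=\sqrt{(p_s-s)D(p_s)}+\int_{p_s}^1\sqrt{D'} .$$

For the upper bound, $\varphi=\min(\kappa^{-1/2},(D')^{-1/2})+\eta$ is admissible by Appendix A.1. Letting $\eta\downarrow0$ gives $\mathcal E_d\le I(s)$.

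For the lower bound, $D_d/D$ is non-increasing. Hence $D_d(p)\ge\kappa_d(p-s)$, where $\kappa_d=\kappa D_d(1)/D(1)$. Since $\varphi$ is non-increasing, integration by parts gives
$$D_d(s)\varphi(s)+\int_s^{p_s}D_d'\varphi\ge\kappa_d\int_s^{p_s}\varphi .$$
By the arithmetic–geometric mean inequality,
$$\mathcal E_d\ge(p_s-s)\sqrt{\kappa_d}+\int_{p_s}^1\sqrt{D_d'}\ \longrightarrow\ I(s).$$

When $p_s<1$, the expression defining $I$ is stationary in $p_s$. In both cases, therefore, $I'(s)=-\frac12\sqrt{\kappa(s)}$. Since $I(1^-)=0$, we get $I=\mathcal E$. $\square$

**Lemma 4.** W.h.p., for all $y\in[-1,1]$,
$$\Big|\max_{|u|=1,\ u_1=y}\Phi(u)-F_0-\Psi(y)\Big|\le\varepsilon^{10/9}.$$

*Proof.* Put $W(u)=\sum_k\nu_kW_k(h_ku)$. By Lemma 1, on the unit sphere
$$\Phi(u)=F_0+A\sum_\mu u_\mu^4+W(u)+O(\varepsilon^{3/2}).$$

*Step 1: the Gaussian problem.* We claim that
$$\mathbb E\max_{u_1=y}\Big[A\sum_\mu u_\mu^4+\frac{Y(u)}{\sqrt N}\Big]\longrightarrow\max_{y^2\le s\le1}\big[A(y^4+(s-y^2)^2)+\sqrt\gamma\,\mathcal E(s)\big]=\Psi(y).$$
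For the lower bound, fix $u_2=\sqrt{s-y^2}$ and use Lemma 3.

For the upper bound we separate the large coordinates, as in [12]. Given $\eta>0$ and $u$, choose a set $J$ of $\lceil1/\eta\rceil+1$ indices containing $1$ and every $\mu$ with $u_\mu^2\ge\eta$. With $s=|u_J|^2$,
$$\sum_\mu u_\mu^4\le y^4+(s-y^2)^2+\eta .$$
There are polynomially many sets $J$, and (A.2) lets us restrict $u_J$ to a finite net independent of $N$. Lemma 3 and Gaussian concentration then give $Y(u)\le\sqrt K(\mathcal E(s)+\eta)$ for all $u$, w.h.p. The maximum concentrates around its mean, so letting $\eta\downarrow0$ proves the claim.

*Step 2: Lindeberg replacement* (compare [23]). The field $NW$ is a sum of $N$ independent centred fields $f(h_kX_i^k\cdot u)-\mathbb Ef(h_kX_i^k\cdot u)$. Replace them one at a time by Gaussian fields with covariance $\operatorname{Cov}(f(h_kZ),f(h_kZ_{u\cdot u'}))$. By Gaussian integration by parts, the replacements sum to a copy of $\sqrt NY$.

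Each $X_i^k\cdot u$ is within $2\sqrt{a_k}$ of $\mathbf Z_i\cdot u$ in $L^2$. The covariances of a field and of its replacement therefore differ by at most $C\varepsilon^{1/4}$.

Restrict $u$ to an $\varepsilon^4$-net of the slice. By Lipschitz continuity and (A.2), this costs $O(\varepsilon^4)$. Multiply the objective by $N$ and replace its maximum by $\theta^{-1}\log\sum_u\exp(\theta\,\cdot)$, with $\theta=\varepsilon^{7/8}$. This costs at most $CN\varepsilon^2\ell/\theta$.

Expand each replacement to third order in the field $\mathcal V$ being replaced or inserted. The first-order terms have mean zero, and the means of the second-order terms differ by at most $C\theta\varepsilon^{1/4}$.

Let $\langle\cdot\rangle$ be the Gibbs average on the net without that field; it is independent of $\mathcal V$. By Jensen's inequality the remainder is at most
$$C\theta^2\sup_{0\le s\le\theta}\mathbb E\big[\langle|\mathcal V|^3e^{s\mathcal V}\rangle\langle e^{-s\mathcal V}\rangle\big]\le C\theta^2,$$
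because the variables $\mathcal V(u)$ are uniformly sub-Gaussian. After division by $N$, the total error is at most
$$C(\varepsilon^2\ell/\theta+\theta\varepsilon^{1/4}+\theta^2)\le C\varepsilon^{9/8}\ell .$$

*Step 3: concentration.* The one-sided Efron–Stein inequality, evaluated at a maximizer, bounds the variance of $\max_{u_1=y}\Phi(u)$ by $CN^{-2}\sum_k(\mathbb E\|X^k\|^2+N)=O(1/N)$. Uniformity in $y$ follows from a finite grid, since $\Phi$ is $C$-Lipschitz and $\Psi$ is continuous. $\square$

## Appendix B. Evaluation of the Restricted Free Energy

From now on we work on the event where the norm bounds and Lemmas 2 and 4 hold. For a configuration $\sigma$, put
$$z_k=\frac1{\nu_k}\sum_lG_{kl}n_l,\qquad u=\frac w{|w|},\qquad P=(|w|-1)^2+\sum_k|z_k-h_kw|^2 .$$
If $w=0$, take any unit $u$. The field acting on $\sigma_i^k$ is $X_i^k\cdot z_k$.

**Lemma 5.**

(a) For every non-empty $U$, $\ F(U)\le\max_{\sigma\in U}[\Phi(u)-cP]+C\varepsilon^2\ell^2$.

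(b) For every unit vector $v$, $\ F(|n_k-\bar n_kv|\le C\varepsilon\ell\text{ for all }k)\ge\Phi(v)-C\varepsilon^2\ell^2$.

*Proof.* By (3.1), for every $w'\in\mathbb R^K$,
$$Q(n)=\sum_k\nu_kh_k\,w'\cdot n_k-\bar Q|w'|^2+Q(n-\bar nw'). \tag{B.1}$$

(a) The matrix $G$ is non-zero, with trace zero and determinant $2G_{12}G_{13}G_{23}\ge0$. It therefore has exactly one positive eigenvalue. Since $\bar Q>0$, its quadratic form is non-positive on $\{y\in\mathbb R^3:\bar n^{\mathsf T}Gy=0\}$, and vanishes there only on $\ker G$. Hence $y^{\mathsf T}Gy\le-c|Gy|^2$ on this plane.

By the definition of $w$, each of the $K$ coordinates of $n-\bar nw$ lies in that plane. Thus
$$Q(n-\bar nw')\le\bar Q|w-w'|^2-c\sum_k|z_k-h_kw|^2 .$$
Partition $U$ according to the net point $w'$ nearest to $w$. In each cell, bound the last term of (B.1) by its maximum, and sum the linear term over all configurations (maximize it if $\beta=\infty$). This gives
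$$F(U)\le\max_U\Big[\Phi(w)-c\sum_k|z_k-h_kw|^2\Big]+C\varepsilon^2\ell .$$

The radial function $\Phi_0(r)=\sum_k\nu_k\mathbb Ef(h_krZ)-\bar Qr^2$ satisfies
$$\frac{\Phi_0'(r)}r=\sum_k\nu_kh_k\frac{\mathfrak m(h_kr)}r-2\bar Q .$$
The right side has negative derivative and vanishes at $r=1$. So $\Phi_0(r)\le F_0-c(r-1)^2$ on bounded sets. With Lemma 2(a), this yields $\Phi(w)\le\Phi(u)-c(|w|-1)^2+C\varepsilon^2\ell^2$.

(b) Let $\pi$ be the product measure with spin means $\tanh(\beta h_kX_i^k\cdot v)$. Then $\mathbb E_\pi n_k\in\partial\Lambda_k(h_kv)$, and by Lemma 2(b) it is within $C\varepsilon\ell$ of $\bar n_kv$. Also $\mathbb E_\pi|n_k-\mathbb E_\pi n_k|^2\le C\gamma$.

The set in (b) therefore has $\pi$-probability at least $1/2$. On it, $Q(n-\bar nv)\ge-C\varepsilon^2\ell^2$. Apply (B.1) with $w'=v$, noting that $\pi$ is the Gibbs measure of its linear term. $\square$

**Proof of Theorem 1.** Since $\kappa(s)\le D(1)/(1-s)$,
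$$|\Psi|\le C\varepsilon,\qquad|\Psi(y)-\Psi(y')|\le C\varepsilon|y-y'|^{1/2}. \tag{B.2}$$
The lower bound follows from Lemmas 4 and 5(b).

For the upper bound, $|x-y|\le\varepsilon^{1/3}$ implies $|u_1-y|\le\varepsilon^{1/3}+\sqrt P$. Hence
$$\Psi(u_1)-cP\le\Psi(y)+C\varepsilon(\varepsilon^{1/6}+P^{1/4})-cP\le\Psi(y)+C\varepsilon^{7/6}.$$
Lemmas 4 and 5(a) complete the proof. $\square$

## Appendix C. Proof of Theorem 2

### C.1 A trap below the threshold

Let $\gamma\le(1-\delta)\gamma_*$, so that $A\ge c\varepsilon$. Put $s_0=2p_*/3\ge0.64$. Then
$$\psi'(s_0)=2As_0\big(1-\sqrt{\gamma/\gamma_*}\big).$$
By continuity of $\kappa$, there is $\eta>0$, independent of $\varepsilon$, such that $\psi'\ge c\varepsilon$ on $[s_0,s_0+3\eta]$. The maximum $\psi^*$ of $\psi$ on $[s_0,1]$ is thus attained at some $s^*\ge s_0+3\eta$, and $\Psi(\sqrt{s^*})\ge\psi^*$.

Take $y^2\in[s_0,s_0+\eta]$ and consider the maximum defining $\Psi(y)$.

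- If $s\le s_0+2\eta$, then $\psi(s)\le\psi^*-c\varepsilon\eta$.
- If $s>s_0+2\eta$, the subtracted term is at least $2As_0\eta$.

So $\Psi(y)\le\psi^*-c\varepsilon$. Cover this range of $y$ by finitely many windows. Theorem 1 gives (3.2) with $x'=\sqrt{s_0}$, $x''=\sqrt{s_0+\eta}$ and $\Delta=c\varepsilon$.

### C.2 Configurations inside a trap

Suppose (3.2) holds for some $x',x'',\Delta$, at any load with $\varepsilon$ small. Put $U=\{x\ge x''\}$ and $U'=\{x\ge x'\}$. Draw $\sigma$ from the Gibbs measure restricted to $U$; at $\beta=\infty$ this is a minimizer of $\mathcal H$ on $U$. Let $e_1$ be the first basis vector.

**Lemma 6.** Let $v^*$ be a unit vector depending only on the matrices $X^k$. With probability tending to one,
$$\Phi(u)-cP\ge F(U)-\varepsilon^{10/9}, \tag{C.1}$$
and there are $\zeta_k\in\partial\Lambda_k(z_k)$ such that $\omega_k=n_k-\zeta_k$ satisfies
$$|\omega_k|\le C\varepsilon,\qquad|v\cdot\omega_k|\le\varepsilon^2\quad\text{for }v\in\{e_1,v^*,z_k\}. \tag{C.2}$$

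*Proof.* For (C.1), apply Lemma 5(a) to the subset of $U$ where it fails.

For (C.2), note that flipping $\sigma_i^k$ changes $x$ by at most $C|X^k_{i1}|/N=O(N^{-1/2})$.

At $\beta=\infty$, condition (3.2) shows that $\sigma$ minimizes $\mathcal H$ on $U'$, which contains all its neighbours. Hence $\sigma_i^kX_i^k\cdot z_k\ge0$ for every $i$. This gives $n_k\in\partial\Lambda_k(z_k)$, so we may take $\omega_k=0$.

For $\beta<\infty$, condition the unrestricted Gibbs measure on the layers other than $k$. The result is a product measure $\pi$, under which $z_k$ is fixed and $n_k$ has mean $\zeta_k=\nabla\Lambda_k(z_k)$.

We have $\mathbb E_\pi|\omega_k|^2\le C\gamma$. The variances of $v\cdot\omega_k$ and, by the convex Poincaré inequality, of $|\omega_k|$ are $O(1/N)$. So the event $E$ that (C.2) fails has $\pi(E)=o(1)$, uniformly in the conditioning. Put $\eta=x''-x'$ and distinguish two cases.

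- If $\pi(x\le x'+\eta/2)<1/2$, then $\pi(U')\ge1/2$, and so $\pi(E\cap U)\le o(1)\pi(U')$.
- Otherwise, let $\chi$ be the function of $x$ that is $0$ below $x'+\eta/2$, is $1$ above $x''$, and is linear in between. A flip can change $\chi$ only inside $U'$. The Efron–Stein inequality gives
$$\tfrac12\pi(U)\le\operatorname{Var}_\pi\chi\le\frac C{\eta^2N}\,\pi(U').$$

In both cases $\pi(E\cap U)\le o(1)\pi(U')$. Average over the conditioning. By (3.2), the Gibbs weight of $U'$ is at most twice that of $U$, which proves (C.2). $\square$

For a single Hopfield layer, $G=(1)$ has one positive eigenvalue, so Lemma 5 applies. A flip changes $-\mathcal H$ by $-2\sigma_iX_i\cdot z+2|X_i|^2/N$, so local optimality again implies $\sigma_iX_i\cdot z\ge0$. The zero diagonal of $G$ is used nowhere else in Appendices A–C. This justifies Remark 2.

**Magnetizations.** For the trap of Appendix C.1 we have $F(U)\ge F_0-C\varepsilon$. Then (C.1) and Lemma 4 give $P\le C\varepsilon$. By (C.2) and Lemma 2(b),
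$$n_k\cdot e_1=\bar n_kx+O(\sqrt\varepsilon).$$
Given the matrices $X^k$, the entries $\xi^k_{i1}$ are independent of each other and of $\sigma$. By Bayes' rule their means are $\tanh(c_kX^k_{i1})$, where
$$c_k=\operatorname{artanh}(r_k)\sqrt{M_k(1+(M_k-1)r_k^2)}=\sqrt{a_k}\,(1+O(a)).$$
Hence $m_k=\sqrt{a_k}\,(n_k\cdot e_1+O(a))+o_N(1)$. Since $a\le\sqrt\varepsilon$, part 1 is proved.

### C.3 Balance of torques

**Lemma 7.** Let $\sigma$ satisfy (C.2), and let $t$ be as in Lemma 2. Let $\hat u,v$ be orthonormal vectors with $|z_k-h_k\hat u|\le t$ for all $k$. Then
$$|\Phi(\hat u\cos t+v\sin t)-\Phi(\hat u)|\le Ct\Big(\max_k|v\cdot\omega_k|+\varepsilon\ell t^{1/8}\Big).$$

*Proof.* Consider the antisymmetric form $\Omega(y,y')=(y\cdot\hat u)(y'\cdot v)-(y\cdot v)(y'\cdot\hat u)$. Since $G$ is symmetric,
$$\sum_k\nu_k\Omega(z_k,n_k)=\sum_{k,l}G_{kl}\,\Omega(n_l,n_k)=0 .$$
The vector $\nabla\Lambda^0(z_k)$ is parallel to $z_k$, so we may replace $n_k$ on the left by $y_k=n_k-\nabla\Lambda^0(z_k)$. By Lemma 2(b) and (C.2), $|y_k|\le C\varepsilon\ell$. Replacing $z_k$ by $h_k\hat u$ then gives
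$$\sum_k\nu_kh_k\,v\cdot y_k=O(t\varepsilon\ell).$$
By Lemma 2(c), the quantity $\sum_k\nu_k[R_k(h_k(\hat u+tv))-R_k(h_k\hat u)]$ satisfies the claimed bound.

By Lemma 2(a), replacing $\hat u+tv$ by $\hat u\cos t+v\sin t$ costs $O(\varepsilon\ell t^2)$. On the unit sphere, $\Phi=F_0+\sum_k\nu_kR_k(h_k\,\cdot)$, which proves the lemma. $\square$

### C.4 No trap above the threshold

Let $(1+\delta)\gamma_*\le\gamma\le\gamma_0$, so that $\sqrt\gamma\ge c\varepsilon$. By the definition of $\gamma_*$, we have $2As\le\frac12\sqrt{\gamma_*\kappa(s)}$ for all $s$. Hence $\psi'(s)\le-c\varepsilon\sqrt{\kappa(s)}$, and $\Psi(y)=\psi(y^2)$ decreases on $[0,1]$.

Since $\kappa(s)\ge D(s)/(1-s)$,
$$\frac d{d\alpha}\Psi(\cos\alpha)\ge c\varepsilon\qquad\text{for }0<\alpha\le\arccos(x_0/2). \tag{C.3}$$

Suppose that (3.2) holds. Put $t_0=\varepsilon^{1/100}$, and let $v^*$ maximize $\Phi(e_1\cos t_0+v\sin t_0)$ over unit vectors $v\perp e_1$. Choose $\sigma\in U$ satisfying Lemma 6. Below, $o(\cdot)$ refers to $\varepsilon\to0$.

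**Case 1: $x(\sigma)\ge1-t_0^3$.** We first show that
$$\theta:=\max_k\frac{|n_k|}{\bar n_k}\le1+C\varepsilon\ell .$$
At $\beta=\infty$, this follows from $v\cdot n_k\le\Lambda_k(v)\le\sqrt{2/\pi}+C\varepsilon\ell$ for unit $v$.

For $\beta<\infty$, we have $|z_k|\le\theta h_k$. At the index attaining $\theta$, Lemma 2(b) and (C.2) give
$$\theta\,\mathfrak m(h_k)\le\mathfrak m(\theta h_k)+C\varepsilon\ell .$$
The claim follows from concavity and $h_k\mathfrak m'(h_k)<\mathfrak m(h_k)$.

The weights $\pi_k=\nu_kh_k\bar n_k/(2\bar Q)$ are positive and sum to one, and
$$\sum_k\pi_k\Big|\frac{n_k}{\bar n_k}-e_1\Big|^2\le\theta^2+1-2x\le Ct_0^3 .$$
Thus $|z_k-h_ke_1|\le Ct_0^{3/2}\le t_0$. Lemma 7 gives
$$\Phi(e_1\cos t_0+v^*\sin t_0)-\Phi(e_1)=o(\varepsilon t_0).$$
By Lemma 4 and (C.3), the same difference is at least $c\varepsilon t_0-2\varepsilon^{10/9}$. This is a contradiction.

**Case 2: $x(\sigma)<1-t_0^3$.** Then $x''+\varepsilon^{1/3}<1$. Theorem 1 at this point and (B.2) give
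$$F(U)\ge F_0+\Psi(x'')-C\varepsilon^{10/9}.$$
By (C.1) and Lemma 4, $P\le C\varepsilon$. Consequently
$$|z_k-h_ku|\le C\sqrt\varepsilon,\qquad x''-C\sqrt\varepsilon\le u_1\le1-t_0^3/2 .$$
Using (C.1) again, with the monotonicity of $\Psi$ and (B.2), we obtain
$$\Phi(u)\ge F_0+\Psi(u_1)-C\varepsilon^{10/9}. \tag{C.4}$$

Write $u_1=\cos\alpha$, and put $v=(e_1-u_1u)/\sin\alpha$ and $t=\varepsilon^{1/20}$. Then $\sin\alpha\ge ct_0^{3/2}>t$. The vector $u\cos t+v\sin t$ has first coordinate $\cos(\alpha-t)$. Lemma 4, (C.3) and (C.4) give
$$\Phi(u\cos t+v\sin t)-\Phi(u)\le-c\varepsilon t+C\varepsilon^{10/9}\le-\tfrac c2\varepsilon t. \tag{C.5}$$

On the other hand, (C.2) gives
$$h_k|u\cdot\omega_k|\le|z_k\cdot\omega_k|+|z_k-h_ku|\,|\omega_k|\le C\varepsilon^{3/2}.$$
Hence $|v\cdot\omega_k|\le C\varepsilon^{3/2}t_0^{-3/2}=o(\varepsilon)$. By Lemma 7, the left side of (C.5) is $o(\varepsilon t)$, again a contradiction.

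So (3.2) fails w.h.p. for every choice of $x',x'',\Delta$. This proves part 2. $\square$

## Appendix D. Proof of Theorem 3

Fix $k$, and put $\mu_j=\mathbb E\lambda_k^j$ and $\theta=\mu_3/\mu_1\le1$. Moments are log-convex, so $\mu_j^2\ge\mu_3^2\theta^{j-3}$ for all odd $j\ge1$. The inequality is strict for $j\ge5$ when $\beta<\infty$, since $\lambda_k$ is then non-degenerate.

Expanding the arcsine gives
$$\frac2\pi\,\mathbb E\arcsin(\lambda_k\lambda_k'p)\ \ge\ B_k^2p^3\,\frac{\arcsin(\theta p)}{(\theta p)^3}\ \ge\ \frac4{243\,c_*}B_k^2p^3 .$$
By (A.1), (3.3) and Cauchy–Schwarz,
$$\gamma_*\le c_*\frac{\big(\sum_k\nu_kh_kB_ka_k^2\big)^2}{\sum_k\nu_kh_k^2B_k^2}\le c_*\sum_k\nu_ka_k^4 .$$
This proves part 1.

The first inequality is an equality exactly at $\beta=\infty$. The second is then an equality exactly when $d_k\propto b_k$. Since $2G_{kl}=d_k+d_l-d_j$, non-negative couplings with these row sums exist exactly under the triangle inequalities. If all $b_k>0$, at most one of these couplings vanishes, so they are admissible. This proves part 2.

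For part 3, set $y=(a_1^2-b,\ a_2^2+b,\ a_3^2+b)$. Every admissible $G$ has $d_1\le d_2+d_3$. Therefore
$$\sum_kd_ka_k^2\le\sum_kd_ky_k\le\Big(\sum_k\frac{d_k^2}{\nu_k}\Big)^{1/2}\Big(\sum_k\nu_ky_k^2\Big)^{1/2},\qquad\sum_k\nu_ky_k^2=\sum_k\nu_ka_k^4-b^2 .$$
Both inequalities are equalities for $d_k=\nu_ky_k$, because then $d_1=d_2+d_3$. These row sums correspond to $G_{23}=0$ and $G_{1l}=b_l+\nu_lb>0$. Formula (3.4) completes the proof. $\square$
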